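# A Short Convergence Proof for Nested Benders Decomposition with Thinning

Claude

*Autonomous unpublished manuscript*

## Abstract

Küchler and Vigerske showed that Nested Benders Decomposition on a recombining scenario tree stops with an error of order $\rho$ when control points are thinned out at distance $\rho$. This paper gives a proof that needs neither Lipschitz constants nor an error recursion. As in the original result, the problem is linear, the tree is finite, decisions are bounded, and recourse is relatively complete. Ties in the subproblems may be resolved by any fixed rule that does not depend on $\rho$. The run without thinning is finite, so for all small $\rho$ the run with thinning is the same run, and it is exact. The linear bound follows at once. A separate duality argument bounds the error in terms of the cut slopes, however ties are resolved. An example shows that a constant independent of $\rho$ need not exist if the dual solutions are left completely free.

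**Keywords.** Multistage Stochastic Programming, Nested Benders Decomposition, Recombining Scenario Trees, Finite Convergence

**AMS subject classification.** 90C15, 90C39, 49M27

## Introduction

Nested Benders Decomposition solves a linear multistage stochastic program by approximating its cost-to-go functions with cutting planes, cf. [2, 10]. Nodes with identical subtrees can share one approximation, but the number of control points at which it is evaluated may still grow exponentially with the horizon. Küchler and Vigerske [5] therefore discard control points that lie within distance $\rho$ of a retained one. Their main convergence result [5, Prop. 2] says that the algorithm still stops, and that its lower bound $v^L$ and the optimal value $v$ satisfy $|v-v^L|<C\rho$.

Their proof carries an error backwards through the stages. At each stage it compares a point with its representative, using Lipschitz constants of both the cost-to-go function and its approximation. Estimates of this kind also underlie the complexity analysis of dual dynamic programming, cf. [6, Prop. 2] and [1, Lemma 3.5].

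We avoid these estimates by comparing two runs of the algorithm. The run with $\rho=0$ is finite, so the distinct control points it meets are at least some distance $\rho_0>0$ apart. For $\rho<\rho_0$ thinning never has anything to discard, and the result is exact. For $\rho\ge\rho_0$ any constant bound on the error is already a bound of order $\rho$. We do not know of an earlier use of this comparison for thinning.

The two facts needed about a single run, termination and exactness when nothing is discarded, are classical in substance, cf. [2, 8], and we prove both. For termination we count faces of a dual polyhedron. This device is known from two-stage Benders decomposition, see, e.g., [4]. The only results used without proof are linear programming duality and the facts that the optimal solutions of a linear program form a face and that a polyhedron has finitely many faces [9, Sects. 7.4, 8.3].

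The statement in [5] has content only if $C$ is independent of $\rho$, and it leaves open which optimal solutions the subproblem solver returns. We fix an arbitrary solver, much as [11] fixes its subproblem oracles. Some such convention is necessary.

Section 1 sets up the problem. Section 2 contains the algorithm and the complete proof. Section 3, which that proof does not use, gives an explicit constant and shows why a convention on the solver is needed. Section 4 names some remaining questions.

# 1 Problem Formulation

## 1.1 The multistage program

Let $(\xi_t)_{t=1,\dots,T}$ be a process with finitely many paths and natural filtration $(\mathcal F_t)$, and let $X_t\subset\mathbb R^r$ be nonempty bounded polyhedra. We denote by $v$ the optimal value of

$$
(\mathrm P)\qquad \min\left\{\mathbb E\sum_{t=1}^T\langle b_t(\xi_t),x_t\rangle\ :\ 
\begin{array}{l}x_t\in X_t,\ x_t \text{ is }\mathcal F_t\text{-measurable},\quad t\ge 1,\\ A_{t,0}(\xi_t)x_t+A_{t,1}(\xi_t)x_{t-1}=h_t(\xi_t),\quad t\ge2\end{array}\right\}.
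$$

Fix $M$ so large that $\sum_t|\langle b_t(\xi_t),x_t\rangle|<M$ for every path and all $x_t\in X_t$.

## 1.2 Recombination and cost-to-go functions

The horizon is divided into blocks by times $0=R_0<R_1<\dots<R_{n+1}=T$. Histories at time $R_j$ with the same conditional distribution of the future face the same remaining problem. They form a *class of level $j$*. Level $0$ has one class $o$, which we give the dummy state $0$, and level $n+1$ has one class $\dagger$.

A class $\lambda$ of level $j\le n$ determines a subtree over the times $R_j+1,\dots,R_{j+1}$. Each leaf $\omega$ of this subtree has a conditional probability $p_\omega>0$ and a class $\lambda_\omega$ of level $j+1$. We write

- $u$ for the vector of all decisions on the subtree, and $u_\omega$ for the decision at the leaf $\omega$,
- $c_\lambda(u)$ for their expected cost, and
- $U_\lambda(x)$ for the polytope of those $u$ that are feasible when $x_{R_j}=x$.

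For a family $g=(g_\lambda)$ of functions indexed by the classes, put

$$
J_\lambda(u;g):=c_\lambda(u)+\sum_\omega p_\omega\, g_{\lambda_\omega}(u_\omega).
$$

With $\min\emptyset=\infty$, the cost-to-go functions are

$$
Q_\dagger:=0,\qquad Q_\lambda(x):=\min_{u\in U_\lambda(x)}J_\lambda(u;Q),
$$

and $v=Q_o(0)$. The number $J_o(u;Q)$ is the true cost of choosing $u$ in the first block and continuing optimally.

Call the pair $(o,0)$ *reachable*, and call $(\lambda_\omega,u_\omega)$ reachable whenever $(\lambda,x)$ is reachable and $u\in U_\lambda(x)$.

**Assumption 1** (*Relatively complete recourse*). *The set $U_\lambda(x)$ is nonempty for every reachable pair $(\lambda,x)$ with $\lambda\ne\dagger$.*

Every $u\in U_o(0)$ then extends to a feasible policy. By the choice of $M$,

$$
Q_\lambda\ge -M\ \text{ for all }\lambda,\qquad J_o(u;Q)<M\ \text{ for all }u\in U_o(0).\tag{1}
$$

# 2 Convergence of the decomposition with thinning

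## 2.1 The algorithm

We restate the method of [5, Sects. 2.1, 2.2]. Each class $\lambda$ of level $1,\dots,n$ has a *model* $q_\lambda$, the maximum of $-M$ and the cuts found so far. We set $q_\dagger:=0$. The *master problem* at $(\lambda,x)$ is

$$
f_\lambda(x):=\min_{u\in U_\lambda(x)}J_\lambda(u;q).
$$

In [5], $q$ and $f$ are called $\mathcal Q^{LC}$ and $\mathcal Q^L$.

**Cuts.** The master problem is a linear program in which $x$ enters only the right-hand side. Its dual feasible polyhedron $D_\lambda$ thus depends on the models of the next level, but not on $x$. For $\sigma\in D_\lambda$ the dual objective value is an affine function $\ell_\sigma$ of $x$. By duality, $\ell_\sigma\le f_\lambda$ everywhere, and $\ell_\sigma(x)=f_\lambda(x)$ if $\sigma$ is optimal at $x$.

To *process* $(\lambda,x)$ means to compute optimal primal and dual solutions $u$ and $\sigma$. If $\lambda\neq o$ and $q_\lambda(x)<f_\lambda(x)$, the cut $\ell_\sigma$ is then added to $q_\lambda$. At all times

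$$
q_\lambda\le Q_\lambda\quad(\lambda\ne o),\qquad f_\lambda\le Q_\lambda\quad(\lambda\neq\dagger).\tag{2}
$$

Indeed, the first inequality holds initially by (1), it implies the second, and the second shows that new cuts preserve the first.

**Thinning.** Given bounds $x^{\rm low}\le x\le x^{\rm up}$ on $X_{R_j}$, let

$$
d(x,y):=\max_i\frac{|x_i-y_i|}{x_i^{\rm up}-x_i^{\rm low}},\qquad \text{with } 0/0:=0 .
$$

This is a metric on $X_{R_j}$. To *thin out* a finite set $Z$ with parameter $\rho\in[0,1]$ means to retain a subset such that every point of $Z$ is within distance $\rho$ of a retained point. The subset may be chosen in any way, for instance by the greedy heuristic of [5].

**Algorithm 1** (*Nested Benders Decomposition with thinning*).

1. *Forward pass.* Set $Z_o:=\{0\}$ and empty all other sets $Z_\lambda$. For $j=0,\dots,n$ and each class $\lambda$ of level $j$, thin out $Z_\lambda$ if $j>0$. Process $(\lambda,x)$ for each retained $x$, and insert the points $u_\omega$ of its solution into the sets $Z_{\lambda_\omega}$.
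2. *Stopping test.* If Step 1 added no cut, return $v^L:=f_o(0)$ and the solution $u^*$ found at $(o,0)$.
3. *Backward pass.* Process the retained pairs again for $j=n,\dots,1$, and go to Step 1.

Every processed pair is reachable. Under Assumption 1 all master problems that occur are therefore solvable, and no feasibility cuts are needed.

**Assumption 2** (*Fixed implementation*). *The order of processing and the optimal solutions returned are chosen by a fixed rule. The rule may depend on the retained sets and on the linear programs and solutions encountered so far, but not on $\rho$ itself.*

Warm starts are allowed, and the solutions need not be basic.

## 2.2 Termination, exactness, and the error bound

Assumption 1 is in force from now on.

**Proposition 1.** *Every run of Algorithm 1 is finite.*

*Proof.* Each pass is finite, and each forward pass other than a final one adds a cut. Suppose that infinitely many cuts are added, and let $\lambda$ be a class of highest level that receives infinitely many. From some time on, the models of the next level no longer change, so $f_\lambda$ and $D_\lambda$ are fixed.

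The dual optimal solutions at a point form one of the finitely many faces of $D_\lambda$. Hence cuts are added at some $x$ and later at some $x'$ with the same optimal face. The solution $\sigma$ used at $x$ is then optimal at $x'$. So $q_\lambda(x')\ge\ell_\sigma(x')=f_\lambda(x')$ when $x'$ is processed, and no cut is added there. This is a contradiction. $\square$

**Proposition 2.** *If the last forward pass discards no point, then $v^L=v=J_o(u^*;Q)$.*

*Proof.* The models do not change during this pass. We show by downward induction on the level that $q_\lambda=Q_\lambda$ on $Z_\lambda$ for $\lambda\ne o$. This is clear for $\dagger$. Let $x\in Z_\lambda$, and let $u$ be the solution found at $(\lambda,x)$. Since $u_\omega\in Z_{\lambda_\omega}$, the induction hypothesis gives

$$
f_\lambda(x)=J_\lambda(u;q)=J_\lambda(u;Q)\ge Q_\lambda(x).\tag{3}
$$

No cut was added, so $q_\lambda(x)\ge f_\lambda(x)$, and (2) yields $q_\lambda(x)=Q_\lambda(x)$. At the root, (3) reads $v^L=J_o(u^*;Q)\ge v$, and $v\ge v^L$ by (2). $\square$

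The following main result contains [5, Prop. 2].

**Proposition 3.** *Under Assumptions 1 and 2, Algorithm 1 stops after finitely many steps for every $\rho\in[0,1]$. There is a constant $C$, independent of $\rho$, such that*

$$
v^L\le v\le J_o(u^*;Q)<v^L+C\rho\qquad\text{for all }\rho\in(0,1].
$$

*In particular, $|v-v^L|<C\rho$. Moreover, there is $\rho_0>0$ such that $v^L=v$ and $u^*$ is optimal whenever $0\le\rho<\rho_0$.*

*Proof.* Termination is Proposition 1. The first two inequalities follow from (2) and $u^*\in U_o(0)$.

The run with $\rho=0$ thins out finitely many finite sets. Let $\rho_0>0$ be the least distance between two distinct points of any one of them, or $\rho_0:=1$ if there is no such pair. Put $C:=3M/\rho_0$.

If $\rho<\rho_0$, the run with parameter $\rho$ coincides step by step with the run with parameter $0$. Indeed, suppose they agree up to some step. If that step is a thinning, the points of the set are more than $\rho$ apart, so both runs retain all of them. Any other step is the same in both runs by Assumption 2. Thus no point is ever discarded, and Proposition 2 gives $v^L=v=J_o(u^*;Q)$.

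If $\rho\ge\rho_0$, we use $v^L=J_o(u^*;q)>-2M$, which holds because $c_o(u^*)>-M$ and $q\ge-M$. Together with (1), this gives $J_o(u^*;Q)-v^L<3M\le C\rho$. $\square$

**Remark 4.** *The particular backward pass plays no role. The proofs apply to any sequencing protocol that works in finite rounds, includes Step 1 in each round, and stops after the first round without a cut.*

# 3 The role of the subproblem solver

## 3.1 An explicit constant

The constant $3M/\rho_0$ depends on the implementation and says little about large $\rho$. A quantitative bound can also be obtained without an error recursion, and it does not need Assumption 2. The proof combines duality with a telescoping sum of the kind used in [3, Lemma 2] and [7, Lemma 3.2].

For $j=1,\dots,n$, introduce an $\mathcal F_{R_j}$-measurable copy $y_j$ of $x_{R_j}$, as in [11]. Use it in place of $x_{R_j}$ in the constraint of time $R_j+1$, and add the constraint $y_j=x_{R_j}$. The result is a finite linear program with value $v$. By duality there are random vectors $\mu_j$, depending only on (P) and the times $R_j$, such that

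$$
v\le \mathbb E\sum_{t=1}^T\langle b_t(\xi_t),x_t\rangle+\sum_{j=1}^n\mathbb E\langle\mu_j,y_j-x_{R_j}\rangle\tag{4}
$$

for all adapted $(x,y)$ that satisfy every constraint except possibly $y_j=x_{R_j}$. Let $\Delta$ be the largest of the widths $x_i^{\rm up}-x_i^{\rm low}$ over all coordinates and levels.

**Proposition 5.** *Let Assumption 1 hold, and consider any run of Algorithm 1. If $L_j\ge0$ bounds the $\ell^1$-norms of the slopes of its cuts at level $j$, then*

$$
0\le v-v^L\le\rho\,\Delta\sum_{j=1}^n\bigl(L_j+\mathbb E\|\mu_j\|_1\bigr).
$$

*If the solver always returns basic dual solutions, the $L_j$ can be chosen independently of $\rho$ and of the run.*

*Proof.* We build $(x,y)$ from the last forward pass, starting with $u^*$ on the first block. Suppose the state $x_{R_j}\in Z_\lambda$ has been reached in class $\lambda$. Let $y_j$ be a retained point within distance $\rho$ of it, and use the solution found at $(\lambda,y_j)$ on the next block. Then (4) applies, and $\|y_j-x_{R_j}\|_\infty\le\rho\Delta$.

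Write $\gamma_j$ for the cost incurred at times $R_j+1,\dots,R_{j+1}$, and $q_j$ for the model of the random class at time $R_j$. Since the pass added no cut,

$$
v^L=\mathbb E[\gamma_0+q_1(x_{R_1})],\qquad
\mathbb E\,q_j(y_j)\ge\mathbb E[\gamma_j+q_{j+1}(x_{R_{j+1}})]\quad(1\le j\le n).
$$

Summing these relations and using (4), we obtain

$$
v-v^L\le\sum_{j=1}^n\mathbb E\bigl[q_j(y_j)-q_j(x_{R_j})+\langle\mu_j,y_j-x_{R_j}\rangle\bigr].
$$

As $q_j$ is a maximum of affine functions whose slopes have norm at most $L_j$, the $j$-th term is at most $\rho\Delta(L_j+\mathbb E\|\mu_j\|_1)$. The lower bound is (2).

The last claim is the argument of [8, Lemma 1]. At level $n$ the dual polyhedra are fixed, so basic solutions yield only finitely many possible cuts. There are then finitely many possible dual polyhedra at level $n-1$, hence finitely many possible cuts there, and so on down to level $1$. $\square$

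## 3.2 An example

The bound of [5, Prop. 2] thus holds for every fixed implementation, and uniformly over all runs with basic dual solutions. It fails if the dual solutions may vary freely with $\rho$.

Take $T=3$, $n=1$, $R_1=2$, $X_1=\{0\}$, and $X_2=X_3=[0,1]$ with bounds $0$ and $1$. The only randomness is $\xi_2\in\{0,1\}$, each value having probability $1/2$. The problem is

$$
\min\ \mathbb E\,x_2\qquad\text{s.t.}\quad(1-\xi_2)x_2=0,\quad x_3=x_2 .
$$

Assumption 1 holds, $v=0$, and we may take $M=2$. Both nodes at time $2$ belong to one class, whose cost-to-go function vanishes on $[0,1]$ and is infinite elsewhere.

Let $0<\rho<1$. The first forward pass produces the single point $0$. Every function $x\mapsto-Kx$ with $K\ge0$ is the cut of some optimal dual solution there. Suppose the solver returns $K=2/\rho$, so that the model becomes $\max\{-2,-2x/\rho\}$.

The next forward pass chooses $x_2=0$ if $\xi_2=0$ and $x_2=\rho$ if $\xi_2=1$. Thinning may retain only $0$, where the model is exact. The algorithm then stops with

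$$
v-v^L=1-\rho/2>1/2 .
$$

So no constant $C$ serves all $\rho$ and all choices of dual solutions. A solver that always returns the same $K>2$ satisfies Assumption 2, and taking $\rho=2/K$ shows that it needs $C>K/4$. The dependence of $C$ on the implementation in Proposition 3 is therefore unavoidable.

# 4 Further Developments

The threshold $\rho_0$ is read off from the run without thinning, which is the run one hopes to avoid. Lower bounds on it in terms of the data would be of interest. Our results also assume exact solutions of the master problems, and they do not address the tolerance-based stopping rule with upper bounds in [5, Sects. 2.3, 2.4].
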